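# A Short Proof for the Space-Efficient Core of Vadalog

Claude

*Autonomous unpublished manuscript*

## Abstract

Warded sets of tuple-generating dependencies (TGDs) underlie the Vadalog reasoning system. Berger, Gottlob, Pieris and Sallinger proved that conjunctive query answering under sets of TGDs that are both warded and piece-wise linear is PSpace-complete in combined complexity and NLogSpace-complete in data complexity. Their upper bounds rest on resolution-based proof trees, which are extracted from an unravelling of the chase. We give a short proof of the same theorem that needs neither device. The algorithm is the ordinary chase, run non-deterministically and allowed to forget atoms. One induction along a chase sequence shows that it suffices to keep a number of atoms that is polynomial in the TGDs and the query, and independent of the database. No normal form is needed, and TGDs with several head atoms are handled directly.

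## 1 Introduction

A knowledge graph combines stored facts with rules from which further facts follow. If the rules can assert the existence of unnamed objects, their consequences may form an infinite structure. It is then natural to ask how much of this structure must be held in memory in order to answer a query.

### 1.1 Vadalog and Its Space-Efficient Core

The Vadalog system [3] reasons over knowledge graphs using *warded* sets of TGDs, a class studied by Gottlob and Pieris [9]. Conjunctive query answering under this class is PTime-complete in data complexity. Berger, Gottlob, Pieris and Sallinger [4] combined wardedness with *piece-wise linearity*, a restriction on recursion known from Datalog [1]. Their main result [4, Theorem 4.2] is that query answering then becomes NLogSpace-complete in data complexity and PSpace-complete in combined complexity.

### 1.2 The Research Challenge

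The difficulty lies in the upper bounds. The only proof we know of is that of [4], which in its arXiv version has four stages:

1. Proof trees are defined from chunk-based resolution, query decomposition and query specialization. Their correctness relies on the completeness of resolution for TGDs.
2. The TGDs are normalized, so that heads have one atom and the predicates of a TGD lie on equal or adjacent levels.
3. The chase graph is unravelled, and the unravelling is shown to admit linear chase trees of bounded node-width.
4. Chase trees are translated into proof trees, for which the algorithm then searches.

Thus the algorithm reasons backwards from the query, while its analysis relies on the chase, and much of the work goes into connecting the two. This suggests the following question:

*For piece-wise linear warded sets of TGDs, can the chase itself be run within the required space?*

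### 1.3 Summary of Contributions

We show that it can, and so obtain the theorem of [4] in full. Our algorithm loads database facts, performs chase steps, and forgets atoms. It is sound for all TGDs. Two observations bound the memory that it needs.

1. **Wardedness splits a task in two.** Undoing the last chase step needed for a small set of atoms leaves two small sets, which can be derived independently of each other (Lemma 4.4).
2. **Piece-wise linearity makes one of the two easier.** Rank a set of atoms by its highest predicate level, and then by the number of atoms on that level. Neither part exceeds the original set in rank, and one has strictly smaller rank (Lemma 4.5).

We derive the part of larger rank first, and keep it while deriving the other. Memory then grows only when the rank drops. This replaces all four stages above. The upper bounds use no outside results except the completeness of the chase and Savitch's theorem.

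Several of the underlying ideas are borrowed. Predicate levels, and the independence of sets of atoms that share only constants, are central to [4]. Separating the ward from the rest of a rule body goes back to [9]; see also [8]. Saving space by storing only part of the chase is an idea of Johnson and Klug [11] for inclusion dependencies, and Hanisch and Krötzsch [10] give a space-bounded chase for another class of TGDs. Loading, inferring and forgetting are the moves used to define space in proof complexity [2, 6]. Evaluating the more expensive operand first is the classical rule of register allocation [13]. Our contribution is the direct argument that makes this rule work on an arbitrary chase sequence under piece-wise linear warded TGDs.

**Roadmap.** Section 2 fixes notation. Section 3 recalls the two conditions on TGDs and isolates the one property of each that we use. Section 4 proves the theorem, and Section 5 concludes.

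## 2 Preliminaries

**Basics.** A *term* is a constant, a null or a variable. An *instance* is a set of atoms without variables. A *database* $D$ is a finite instance without nulls; its atoms are called *facts*, and $\mathrm{dom}(D)$ is the set of its constants. A *homomorphism* from a set of atoms $A$ to a set of atoms $A'$ is a map $f$, defined on the terms of $A$ and on all constants, that fixes every constant and satisfies $f(A)\subseteq A'$. If one exists, we say that $A$ *maps to* $A'$, and we call $f(A)$ an *image* of $A$. Note that $|f(A)|\le |A|$.

**Conjunctive Queries.** A *conjunctive query* (CQ) $q(\bar x)$ consists of a finite non-empty set $\mathrm{atoms}(q)$ of null-free atoms and a tuple $\bar x$ of variables occurring in them. For an instance $I$, the set $q(I)$ contains the tuples of constants $e(\bar x)$, where $e$ ranges over the homomorphisms from $\mathrm{atoms}(q)$ to $I$.

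**Tuple-Generating Dependencies.** A *TGD* $\sigma$ is a sentence
$$\forall\bar x\,\forall\bar y\,\big(\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)\big),$$
where $\varphi$ and $\psi$ are conjunctions of atoms whose terms are variables. We view them as sets of atoms, written $\mathrm{body}(\sigma)$ and $\mathrm{head}(\sigma)$, and omit the universal quantifiers. The variables of $\bar z$ are *existential*. Sets of TGDs are finite.

**Query Answering under TGDs.** A *model* of a database $D$ and a set $\Sigma$ of TGDs is an instance that contains $D$ and satisfies $\Sigma$. The set $\mathrm{cert}(q,D,\Sigma)$ of *certain answers* is the intersection of $q(U)$ over all models $U$. For a class $\mathsf C$ of sets of TGDs, we study the following problem.

> **Problem:** $\mathsf{CQAns}(\mathsf C)$
>
> **Input:** a database $D$, a set $\Sigma\in\mathsf C$, a CQ $q(\bar x)$, and $\bar c\in\mathrm{dom}(D)^{|\bar x|}$.
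>
> **Question:** does $\bar c$ belong to $\mathrm{cert}(q,D,\Sigma)$?

*Combined complexity* refers to the whole input. For *data complexity*, $\Sigma$ and $q$ are fixed.

A *chase step* $I\langle\sigma,h\rangle J$ on a finite instance $I$ is given by a TGD $\sigma$ and a map $h$ on its variables such that

- $h(\mathrm{body}(\sigma))\subseteq I$,
- $h$ sends the existential variables to distinct nulls that do not occur in $I$, and
- $J=I\cup h(\mathrm{head}(\sigma))$.

A *chase sequence* for $D$ and $\Sigma$ is a sequence $D=I_0,I_1,\dots,I_n$ in which each instance arises from the previous one by a chase step with a TGD of $\Sigma$. We use the classical chase theorem in the following form; see [5, 7].

**Proposition 2.1.** *For every database $D$, set $\Sigma$ of TGDs and CQ $q$, if $\bar c\in\mathrm{cert}(q,D,\Sigma)$, then $\bar c\in q(I_n)$ for some chase sequence $I_0,\dots,I_n$ for $D$ and $\Sigma$.*

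## 3 The Two Syntactic Conditions

The definitions in this section are those of [4].

**Wardedness.** A *position* is an argument place of a predicate. The *affected* positions of $\Sigma$ form the least set with the following property: if a variable of a TGD $\sigma\in\Sigma$ is existential, or occurs in $\mathrm{body}(\sigma)$ only at affected positions, then all its positions in $\mathrm{head}(\sigma)$ are affected. A body variable is *harmless* if it occurs in the body at some unaffected position, and *harmful* otherwise. A harmful variable that occurs in the head is *dangerous*.

**Definition 3.1 (Wardedness).** A set of TGDs is *warded* if each of its TGDs that has a dangerous variable has a body atom, the *ward*, that contains all the dangerous variables and shares only harmless variables with the other body atoms. The class of such sets is $\mathsf{WARD}$. ∎

**Lemma 3.2.** *Let $I\langle\sigma,h\rangle J$ be a step of a chase sequence for a database $D$ and a set $\Sigma\in\mathsf{WARD}$. Then $\mathrm{body}(\sigma)$ is a disjoint union $W\cup B$ such that $|W|\le1$, and $h$ sends to a constant every variable of $B$ that also occurs in $W$ or in $\mathrm{head}(\sigma)$.*

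*Proof.* Along a chase sequence, nulls occur only at affected positions. Indeed, $D$ has no nulls. If the claim holds before a step, then the step sends harmless variables to constants. A head variable that it sends to a null is therefore existential or harmful, and so its head positions are affected.

In particular, $h$ sends harmless variables to constants. Let $W$ consist of a ward if $\sigma$ has a dangerous variable, and let $W=\emptyset$ otherwise. Let $B$ be the rest of the body. A variable of $B$ that occurs in $W$ is harmless by Definition 3.1. A variable of $B$ that occurs in the head but not in $W$ is not dangerous, so it is harmless too. □

**Piece-wise Linearity.** The *predicate graph* of $\Sigma$ has an edge from $P$ to $R$ whenever some TGD of $\Sigma$ has $P$ in its body and $R$ in its head. Two predicates are *mutually recursive* if each is reachable from the other by a non-empty path.

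**Definition 3.3 (Piece-wise Linearity).** A set of TGDs is *piece-wise linear* if none of its TGDs has two body atoms whose predicates are each mutually recursive with some predicate of its head. The class of such sets is $\mathsf{PWL}$. ∎

The *level* of a predicate $P$ is the number of predicates from which $P$ is reachable, counting $P$ itself. A predicate that does not occur in $\Sigma$ has level $1$. The level of an atom is that of its predicate.

**Lemma 3.4.** *Let $\Sigma\in\mathsf{PWL}$, $\sigma\in\Sigma$ and $\alpha\in\mathrm{head}(\sigma)$. No atom of $\mathrm{body}(\sigma)$ has a higher level than $\alpha$, and at most one has the same level.*

*Proof.* Let $R$ be the predicate of $\alpha$, and $P$ that of a body atom. There is an edge from $P$ to $R$, so every predicate counted in the level of $P$ is counted in the level of $R$. If the levels are equal, then $R$ is counted in the level of $P$, so $P$ and $R$ are mutually recursive. This holds for at most one body atom. □

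## 4 Limiting Memory

This section proves the main theorem of [4].

**Theorem 4.1 (Berger, Gottlob, Pieris and Sallinger).** *The combined complexity of $\mathsf{CQAns}(\mathsf{WARD}\cap\mathsf{PWL})$ is PSpace-complete, and its data complexity is NLogSpace-complete.*

Fix $D$, $\Sigma$ and $q(\bar x)$. Facts whose predicate occurs neither in $\Sigma$ nor in $q$ do not affect the certain answers, so we ignore them. We use two parameters, both independent of $D$:

- $p$ is the number of predicates that occur in $\Sigma$ or $q$;
- $k$ is the maximum of $|\mathrm{atoms}(q)|$ and the numbers $|\mathrm{body}(\sigma)|+|\mathrm{head}(\sigma)|$ for $\sigma\in\Sigma$.

### 4.1 Query Answering via the Forgetful Chase

**Definition 4.2 (Run).** A *run* is a finite sequence of finite instances in which each instance arises from the previous one by one of three moves:

- **Load:** add a fact of $D$.
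- **Fire:** perform a chase step with a TGD of $\Sigma$.
- **Forget:** pass to a subset.

The *width* of the run is the largest number of atoms in one of its instances. ∎

The nulls introduced by a firing only have to be absent from the current instance. Hence the name of a forgotten null can be used again.

**Theorem 4.3.** *Let $\Sigma\in\mathsf{WARD}\cap\mathsf{PWL}$ and $\bar c\in\mathrm{dom}(D)^{|\bar x|}$. The following are equivalent:*

1. *$\bar c\in\mathrm{cert}(q,D,\Sigma)$.*
2. *Some run of width at most $k^2(p+1)$ leads from $\emptyset$ to an instance $M$ with $\bar c\in q(M)$.*

*Proof that (2) implies (1).* Let $U$ be a model of $D$ and $\Sigma$. We maintain a homomorphism $f$ from the current instance to $U$. A load needs no change, since $D\subseteq U$. After forgetting, we restrict $f$. If $\sigma$ is fired with a map $g$, then $f\circ g$ sends $\mathrm{body}(\sigma)$ into $U$. As $U$ satisfies $\sigma$, it contains witnesses for the existential variables, and we extend $f$ by sending the new nulls to them. Thus $M$ maps to $U$, and $\bar c\in q(U)$. □

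### 4.2 Narrow Runs

We now prove that (1) implies (2). Fix a chase sequence $I_0,\dots,I_n$ for $D$ and a warded set $\Sigma$. Consider one of its steps $I\langle\sigma,h\rangle J$, and a set $S\subseteq J$ with $S\not\subseteq I$ and $|S|\le k$. With $W$ and $B$ as in Lemma 3.2, the two *parts* of $S$ are
$$S_1=(S\cap I)\cup h(W)\qquad\text{and}\qquad S_2=h(B).$$
Both are subsets of $I$. To form $S_1$ we remove at least one atom from $S$ and add at most one. Hence
$$|S_1|\le|S|\le k\qquad\text{and}\qquad|S_2|\le|\mathrm{body}(\sigma)|\le k.$$

**Splitting.** The first lemma says that the parts can be derived independently: any two images of them can be combined.

**Lemma 4.4.** *If $S_1$ and $S_2$ each map to a finite instance $N$, then there is a chase step $N\langle\sigma,g\rangle N'$ such that $S$ maps to $N'$.*

*Proof.* Let $f_i$ be a homomorphism from $S_i$ to $N$. Put $g(x)=f_1(h(x))$ for the variables $x$ of $W$, and $g(x)=f_2(h(x))$ for those of $B$. If $x$ occurs in both, then $h(x)$ is a constant by Lemma 3.2, so the two values agree. Thus $g(\mathrm{body}(\sigma))\subseteq N$. Sending the existential variables to distinct nulls outside $N$ gives a chase step $N\langle\sigma,g\rangle N'$.

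The nulls $h(z)$, for $z$ existential, are distinct and do not occur in $S_1\subseteq I$. So $f_1$ extends to a map $f$ with $f(h(z))=g(z)$ for all such $z$. We claim that $f(h(x))=g(x)$ for every head variable $x$. This holds by construction if $x$ is existential or occurs in $W$. Otherwise $x$ occurs in $B$, so $h(x)$ is a constant by Lemma 3.2, and both sides equal $h(x)$.

Therefore $f(h(\mathrm{head}(\sigma)))=g(\mathrm{head}(\sigma))\subseteq N'$. Also $f(S\cap I)\subseteq f_1(S_1)\subseteq N'$. Since $S\subseteq(S\cap I)\cup h(\mathrm{head}(\sigma))$, we get $f(S)\subseteq N'$. □

**Ranking.** Let $A$ be a non-empty set of at most $k$ atoms. If the highest level of an atom of $A$ is $\ell$, and exactly $m$ atoms of $A$ have that level, then the *rank* of $A$ is
$$\mathrm{rk}(A)=k\ell+m.$$
Thus $2\le\mathrm{rk}(A)\le k(p+1)$. We also put $\mathrm{rk}(\emptyset)=0$.

**Lemma 4.5.** *If $\Sigma$ is also piece-wise linear, then both parts of $S$ have rank at most $\mathrm{rk}(S)$, and at least one has rank less than $\mathrm{rk}(S)$.*

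*Proof.* Let $\ell$ be the highest level in $S$. Let $m$, $m_1$ and $m_2$ count the atoms of level $\ell$ in $S$, $S_1$ and $S_2$. Pick $\alpha\in S\setminus I$. It belongs to $h(\mathrm{head}(\sigma))$, so by Lemma 3.4 neither part has an atom of level above $\ell$. Consequently
$$\mathrm{rk}(S_i)\le k\ell+m_i\qquad(i=1,2).$$
Indeed, this is an equality if $m_i>0$, and otherwise $\mathrm{rk}(S_i)\le k(\ell-1)+k$.

Now $m_1+m_2$ is at most the number of atoms of level $\ell$ in $S\cap I$ plus the number of such atoms in $\mathrm{body}(\sigma)$. By Lemma 3.4, this sum is at most $(m-1)+1$ if $\alpha$ has level $\ell$, and at most $m+0$ if $\alpha$ has a lower level. So $m_1+m_2\le m$. As $m\ge1$, both $m_1$ and $m_2$ are at most $m$, and one of them is less than $m$. □

**Building the Run.** Call a set $A$ of atoms *$w$-buildable* if, for every finite instance $M$, some run of width at most $|M|+w$ leads from $M$ to the union of $M$ with an image of $A$.

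**Lemma 4.6.** *Let $\Sigma\in\mathsf{WARD}\cap\mathsf{PWL}$ and $0\le t\le n$. Every $S\subseteq I_t$ with $|S|\le k$ is $(k\cdot\mathrm{rk}(S))$-buildable.*

*Proof.* We use induction on $t$. If $t=0$, we load the facts of $S$. This suffices because $|S|\le k\cdot\mathrm{rk}(S)$.

Let $t>0$. If $S\subseteq I_{t-1}$, the induction hypothesis applies to $S$. Otherwise it applies to the parts $S_1$ and $S_2$ of $S$ for the step $I_{t-1}\langle\sigma,h\rangle I_t$. Put $r=\mathrm{rk}(S)\ge2$. By Lemma 4.5, we can order the parts so that the first has rank at most $r$ and the second has rank at most $r-1$. Starting from any finite instance $M$, we proceed as follows.

1. Add an image of the first part. This needs width at most $|M|+kr$, and leaves at most $|M|+k$ atoms.
2. From there, add an image of the second part. This needs width at most $(|M|+k)+k(r-1)=|M|+kr$.
3. Fire $\sigma$ as in Lemma 4.4. The resulting instance contains an image of $S$, and its size is at most
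$$|M|+|S_1|+|\mathrm{body}(\sigma)|+|\mathrm{head}(\sigma)|\ \le\ |M|+2k\ \le\ |M|+kr.$$
4. Forget every atom that lies neither in $M$ nor in this image. □

*Proof that (1) implies (2) in Theorem 4.3.* By Proposition 2.1, we can choose the chase sequence so that some homomorphism $e$ from $\mathrm{atoms}(q)$ to $I_n$ has $e(\bar x)=\bar c$. The set $S=e(\mathrm{atoms}(q))$ has at most $k$ atoms and rank at most $k(p+1)$. By Lemma 4.6, a run of width at most $k^2(p+1)$ leads from $\emptyset$ to an image $f(S)$. Since $f$ fixes constants, $f\circ e$ witnesses $\bar c\in q(f(S))$. □

**Example 4.7.** Either part may have to be built first. The following set is warded and piece-wise linear; the wards are underlined.
$$\begin{aligned}
P(x)&\to\exists z\,R(x,z)\\
\underline{R(x,z)},\ \mathit{Start}(x)&\to T(x,z)\\
\underline{T(x,z)},\ E(x,y)&\to T(y,z)\\
\underline{R(y,z)},\ T(x,u),\ F(x,y)&\to T(y,z)
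\end{aligned}$$
Let $S=\{T(b,\nu)\}$, where $\nu$ is a null. If this atom comes from the third TGD, the parts have the form $S_1=\{T(a,\nu)\}$ and $S_2=\{E(a,b)\}$, and $S_1$ is built first. If it comes from the fourth, they have the form $S_1=\{R(b,\nu)\}$ and $S_2=\{T(a,\nu'),F(a,b)\}$, and $S_2$ is built first. In both cases the opposite order would keep one atom in memory for every edge of the path being traversed. ∎

### 4.3 Complexity Analysis

**The Upper Bounds.** Put $w=k^2(p+1)$. By Theorem 4.3, the following non-deterministic algorithm has an accepting computation exactly when $\bar c\in\mathrm{cert}(q,D,\Sigma)$.

```
Input: D, Σ ∈ WARD ∩ PWL, q, c̄

M := ∅
while c̄ ∉ q(M) do
    guess a move (load, fire or forget) and apply it to M
    if |M| > w then Reject
Accept
```

The instance $M$ never has more than $w+k$ atoms. Let $a$ be the largest arity in $\Sigma$ and $q$. The names of nulls are immaterial, and a new null only has to be absent from $M$, so a fixed pool of $a(w+k)$ nulls suffices. Every constant of $M$ comes from $D$. A term can thus be stored as an index into the pool or as a pointer into the input, which takes logarithmically many bits.

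Besides $M$, the algorithm stores one term for each variable of the TGD being fired. To test whether $\bar c\in q(M)$, it cycles through all assignments, storing one term for each variable of $q$. As usual, a step counter cuts off computations that are longer than the number of configurations.

The number of stored symbols is therefore polynomial in the size of $\Sigma$ and $q$, and does not depend on $D$. For fixed $\Sigma$ and $q$, this gives membership in NLogSpace. In general it gives membership in NPSpace, which equals PSpace by Savitch's theorem [12].

**The Lower Bounds.** As noted in [4], these already hold for linear Datalog. We recall the standard reductions. Each uses a single TGD with no existential variable and one recursive body atom, which forms a set in $\mathsf{WARD}\cap\mathsf{PWL}$.

For data complexity, take the TGD $R(x),E(x,y)\to R(y)$ and the CQ $R(x)$ with output variable $x$. Given a directed graph with vertices $s$ and $t$, let $D$ contain its edges as $E$-facts, together with $R(s)$ and $E(t,t)$. Then $t$ is a certain answer if and only if it is reachable from $s$. This proves NLogSpace-hardness.

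For combined complexity, fix a deterministic one-tape machine for a PSpace-complete language. On a given input it stays within $d$ cells, where $d$ is polynomial in the input length. We may assume that it erases these cells and returns to the first one before accepting, so that the accepting configuration is unique. Write a configuration as a word $\#\,b_1\cdots b_d\,\#$, with the state attached to the scanned symbol, and let a halting configuration be its own successor.

The next value of each $b_i$ is a fixed function of $b_i$ and its two neighbours. Let $D$ contain the full table of this function as a $4$-ary relation $\mathit{Next}$, and the initial configuration as a fact with predicate $\mathit{Conf}$. The TGD
$$\begin{aligned}
&\mathit{Conf}(x_0,\dots,x_{d+1}),\ \mathit{Next}(x_0,x_1,x_2,y_1),\ \dots,\ \mathit{Next}(x_{d-1},x_d,x_{d+1},y_d)\\
&\qquad\to\ \mathit{Conf}(x_0,y_1,\dots,y_d,x_{d+1})
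\end{aligned}$$
derives exactly the configurations that the machine reaches. So the machine accepts if and only if the accepting configuration is a certain answer to the CQ $\mathit{Conf}(\bar x)$ with output variables $\bar x$. The reduction takes polynomial time. This completes the proof of Theorem 4.1. □

## 5 Conclusions and Future Work

Under piece-wise linear warded TGDs, the chase remains complete for query answering when it keeps at most $k^2(p+1)$ atoms at a time. The two syntactic conditions play separate roles. Wardedness allows the two parts of a set of atoms to be derived independently, and piece-wise linearity bounds the number of finished parts that wait in memory.

We have re-proved only the main theorem of [4]. That paper also establishes undecidability without wardedness, and uses its proof trees to compare the expressive power of query languages; we do not treat those results. We have also made no attempt to optimize the width. It would be interesting to determine the least width that suffices, as a function of $k$ and $p$.
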